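# A staged half thresholding projection algorithm for locally ℓ₁/₂-minimal solutions of LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem for the half thresholding projection (HTP) algorithm of Shang, Zhang, Peng and Zhou assumes that the step sizes stay away from zero, and it gives no sparsity guarantee. We show that this assumption never holds. We then study a deterministic staged variant with a constant step and a vanishing regularization parameter. Its whole sequence converges for every solvable linear complementarity problem LCP(q, M). Whenever the limit solves the LCP, it is a strict local minimizer of the ℓ₁/₂ quasi-norm on the solution set and has at most rank M nonzero entries. In that case the support is identified in finitely many steps and the convergence is R-linear. The limit is a solution from every starting point if M is row sufficient, or if M is symmetric and the associated quadratic is bounded below on the nonnegative orthant. For arbitrary M it is a solution if the initial regularized merit value is small enough. No nondegeneracy or convexity of the solution set is assumed.

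**Keywords** Linear complementarity problems · Sparse solutions · Half thresholding · Continuation · Linear convergence

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $F(x)=Mx+q$. The linear complementarity problem LCP$(q,M)$ asks for a point of

$$\mathrm{SOL}(q,M)=\{x:\ x\ge0,\ F(x)\ge0,\ x^TF(x)=0\}.$$

We assume that this set is nonempty and that $q\ngeq0$, so that $0$ is not a solution. The sparsest solutions are the minimizers of

$$\min\ \|x\|_0\quad\text{s.t.}\quad x\in\mathrm{SOL}(q,M).\tag{1.1}$$

Shang, Zhang, Peng and Zhou [15] relaxed (1.1) to

$$\min\ \varphi(x):=\sum_{i=1}^n\sqrt{x_i}\quad\text{s.t.}\quad x\in\mathrm{SOL}(q,M)\tag{1.2}$$

and introduced the HTP algorithm, which alternates half thresholding with a projection step. Their main result [15, Theorem 4.3] says that accumulation points solve the LCP if the step sizes satisfy $\inf_k\alpha_k>0$. They left open when this condition holds, and the theorem does not bound the support of the points obtained.

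Later work gives partial guarantees. For co-coercive problems, the cluster points of the $\ell_1$ extragradient thresholding method [16] are solutions. Newton hard thresholding pursuit [20] takes a sparsity level $s$ as input. For positive semidefinite $P_s$-matrices its cluster points are local minimizers of a sparsity constrained merit function, and the whole sequence converges under a nonsingularity condition. Penalty and approximation methods for nonconvex sparsity objectives yield stationary accumulation points, under convex constraints [3] or complementarity constraints [9, 13]. Chen and Xiang [4] proved that *global* minimizers of (1.2) have at most $\operatorname{rank}M$ nonzero entries.

For half thresholding applied to least squares, convergence of the whole sequence is known when the regularization parameter $\lambda$ is fixed [1, 19]. Solving the LCP exactly requires $\lambda\to0$. The continuation results [11, 17] for soft and hard thresholding rely on coherence or restricted eigenvalue conditions.

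In this paper we let $\lambda\to0$ without such conditions. Theorem 4.3 shows that a staged HTP algorithm always converges, and that a limit which solves the LCP is a strict local minimizer of (1.2) obeying the Chen–Xiang rank bound. Such a limit is reached R-linearly, with finite identification of its support. The limit is a solution from every starting point for row sufficient matrices, and for symmetric, possibly indefinite, matrices whose quadratic is bounded below on $\mathbb R^n_+$. Changing the algorithm is unavoidable: Proposition 4.1 shows that the original iteration, if never stopped, always ends at $x=0$.

Section 2 introduces the regularized models, and Section 3 treats the thresholding subproblem. Section 4 contains the algorithm and the main theorem. Section 5 applies it to the matrix classes tested in [15].

We write $e$ for the all-ones vector, $e_i$ for the unit vectors, $[\cdot]_+$ for the projection onto $\mathbb R^n_+$, and $\|\cdot\|$ for the Euclidean or spectral norm.

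## 2 The ℓ₁/₂ regularized approximation

For weights $\omega\in[1,2]^n$ put $\varphi_\omega(x)=\sum_i\omega_i\sqrt{x_i}$. We approximate (1.2) by

$$\min_{x\ge0}\ 2\alpha\Psi(x)+\lambda\varphi_\omega(x),\tag{2.1}$$

where $\Psi$ is one of two merit functions. In both cases $G=\nabla\Psi$.

**Model (Q).** Here $M$ is symmetric and $\Psi(x)=\frac12x^TMx+q^Tx$ is assumed bounded below on $\mathbb R^n_+$. Then $G=F$, and we put $L=\|M\|$.

This assumption holds if and only if $M$ is copositive and $q^Td\ge0$ for every $d\ge0$ with $d^TMd=0$ [5, 7]. It therefore holds for every solvable LCP with a symmetric copositive-plus matrix.

**Model (R).** Here $M$ is arbitrary, $\sigma\in(0,1]$, $L=(\|M\|+1)^2$, and

$$\Psi(x)=\Psi_\sigma(x)=\tfrac12\|F(x)\|^2-\tfrac12\|[F(x)-\sigma x]_+\|^2 .$$

This is a multiple of Fukushima's regularized gap function [8]. With $r=\min(F(x),\sigma x)$ and $a=[F(x)-\sigma x]_+$, we have

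$$\Psi(x)=\tfrac12\|r\|^2+\sigma x^Ta,\qquad G(x)=M^Tr+\sigma a.\tag{2.2}$$

So on $\mathbb R^n_+$ the function $\Psi$ is nonnegative and vanishes exactly on $\mathrm{SOL}(q,M)$.

In either model, $\mathbb R^n$ is covered by finitely many closed polyhedra, called *cells*, on each of which $\Psi$ and $G$ agree with a quadratic and its gradient. Model (Q) has one cell. In model (R) the cells are given by the signs of $F(x)-\sigma x$, and each Hessian is a difference of two positive semidefinite matrices of norm at most $L$. Hence $G$ is $L$-Lipschitz in both models. We fix $\alpha\in(0,1/L)$.

A point $x$ is *stationary* if $x=[x-\alpha G(x)]_+$, that is, if $x\ge0$, $G(x)\ge0$ and $x^TG(x)=0$. The *type* of $x\ge0$ is the pair $(S,C)$, where $S=\operatorname{supp}x$ and $C$ is the first cell containing $x$ in a fixed ordering. To each type we attach the polyhedron

$$P(S,C)=\{y\in C\cap\mathbb R^n_+:\ G_i(y)=0\ (i\in S),\quad y_i=0,\ G_i(y)\ge0\ (i\notin S)\}.\tag{2.3}$$

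We use Hoffman's error bound [10] in the following form. The nonemptiness assertion follows from Farkas' lemma.

**Lemma 2.1** *Consider a finite system of linear equations and inequalities with solution set $P$, and let $v(x)$ be its largest violation at $x$. If $\inf v=0$, then $P\neq\emptyset$ and there is $\kappa>0$ with $\operatorname{dist}(x,P)\le\kappa v(x)$ for all $x$.*

**Lemma 2.2** *The function $\Psi$ is constant on each $P(S,C)$, so it takes finitely many values at stationary points. If $x$ has type $(S,C)$ and $y,y'\in P(S,C)$, then*

$$\Psi(x)-\Psi(y)=\tfrac12\langle G(x),x-y\rangle,\qquad \langle G(x),y-y'\rangle=0.\tag{2.4}$$

*Proof* Any two points of one cell satisfy $\Psi(x)-\Psi(y)=\frac12\langle G(x)+G(y),x-y\rangle$. All points considered are supported in $S$, where $G(y)$ and $G(y')$ vanish. This gives $\Psi(y)=\Psi(y')$ and the first identity. Subtracting the first identity for $y$ and for $y'$ gives the second. Finally, every stationary point lies in the polyhedron of its own type. □

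A matrix $M$ is *row sufficient* if $r_i(M^Tr)_i\le0$ for all $i$ implies $r_i(M^Tr)_i=0$ for all $i$. All positive semidefinite matrices and all P-matrices are row sufficient. The next proof adapts the sign argument of Cottle, Pang and Venkateswaran [6].

**Lemma 2.3** *Let $M$ be row sufficient and let $x$ be stationary in model (R). Then $x_i=0$ whenever $a_i>0$.*

*Proof* By (2.2), $r_i(M^Tr)_i=r_iG_i(x)-\sigma r_ia_i$. If $G_i(x)>0$, then $x_i=0$ and so $r_i\le0$. Thus $r_iG_i(x)\le0$. Also $r_ia_i=\sigma x_ia_i\ge0$. Row sufficiency now forces $x_ia_i=0$ for every $i$. □

## 3 Solution of the subproblem

For $t\ge0$ and $\lambda>0$, the half thresholding function is

$$h_\lambda(t)=\begin{cases}\frac23t\Big(1+\cos\big(\frac{2\pi}3-\frac23\arccos\big(\frac\lambda8(\frac t3)^{-3/2}\big)\big)\Big),&t>\frac{\sqrt[3]{54}}4\lambda^{2/3},\\[2pt]0,&\text{otherwise.}\end{cases}$$

**Lemma 3.1** [15, 18] *The number $h=h_\lambda(t)$ minimizes $(s-t)^2+\lambda\sqrt s$ over $s\ge0$. If $t>\frac{\sqrt[3]{54}}4\lambda^{2/3}$, then $h\ge(\lambda/2)^{2/3}$ and $h+\lambda/(4\sqrt h)=t$.*

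Define $H_{\lambda\omega}(z)_i=h_{\lambda\omega_i}(z_i)$. We collect the properties of one iteration.

**Lemma 3.2** *Let $x\ge0$, $z=[x-\alpha G(x)]_+$, $x^+=H_{\lambda\omega}(z)$, $\Delta=x^+-x$ and $S=\operatorname{supp}x^+$. Then:*

(a) *passing from $x$ to $x^+$ lowers the objective of (2.1) by at least $(1-\alpha L)\|\Delta\|^2$;*

(b) *$x_i^+\ge(\lambda/2)^{2/3}$ for $i\in S$, and $\|x^+-z\|_\infty\le2\lambda^{2/3}$;*

(c) *$\|2\alpha G_S(x^+)+\lambda\nabla_S\varphi_\omega(x^+)\|\le4\|\Delta\|$;*

(d) *$x^+$ violates the system (2.3) of its own type by at most $2(\lambda^{2/3}+\|\Delta\|)/\alpha$.*

*Proof* Put $t=x-\alpha G(x)$. By Lemma 3.1, $x^+$ minimizes $\|y-t\|^2+\lambda\varphi_\omega(y)$ over $y\ge0$; for a coordinate with $t_i<0$ the minimizer is clearly $0$. Comparison with $y=x$ gives

$$\|\Delta\|^2+2\alpha\langle G(x),\Delta\rangle+\lambda\varphi_\omega(x^+)\le\lambda\varphi_\omega(x).$$

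Together with $\Psi(x^+)\le\Psi(x)+\langle G(x),\Delta\rangle+\frac L2\|\Delta\|^2$, this proves (a). Part (b) follows from Lemma 3.1 and $1\le\omega_i\le2$.

Let $p=x^+-\alpha G(x^+)-t$, so that $\|p\|\le2\|\Delta\|$. For $i\in S$, Lemma 3.1 gives

$$\alpha G_i(x^+)+\frac{\lambda\omega_i}{4\sqrt{x_i^+}}=-p_i,$$

and the second term is at most $\lambda^{2/3}$. For $i\notin S$ we have $t_i\le2\lambda^{2/3}$, so $\alpha G_i(x^+)\ge-2\lambda^{2/3}-p_i$. This proves (c) and (d). □

## 4 Algorithm and convergence

We first answer the question in [15, Remark 4.2]. The original algorithm generates

$$x^{k+1}=H_{\lambda_ke}(z^k),\qquad z^{k+1}=[x^{k+1}-\alpha_{k+1}F(x^{k+1})]_+ .$$

Its parameters $\lambda_k$ are nonincreasing and equal a constant $\underline\lambda>0$ for large $k$. Its steps lie in $\{\beta\gamma^m:m=0,1,\dots\}$, where $\beta>0$ and $0<\gamma<1$. By [15, (4.6)], its line search makes $E_k=\|x^k-z^k\|^2+\lambda_k\varphi(x^k)$ satisfy

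$$E_{k+1}<E_k-\alpha_{k+1}\big(\|x^{k+1}-x^k\|^2+\|x^k-z^k\|^2\big).\tag{4.1}$$

**Proposition 4.1** *If the algorithm of [15] is run without its stopping rule, then $x^k=0$ for all large $k$, and $\alpha_k\to0$.*

*Proof* The iterates are bounded because $E_k\le E_0$. By Lemma 3.1 there is therefore $c>0$ such that every nonzero entry of $x^{k+1}$ satisfies $x_i^{k+1}\le z_i^k-c$. If $x^{k+1}\ne0$, the bracket in (4.1) is thus at least $c^2/2$. Hence $\sum_{k:\,x^k\ne0}\alpha_k<\infty$.

For large $k$ with $x^k\neq0$, it follows that $\|z^k-x^k\|\le\alpha_k\|F(x^k)\|\le c/2$. Then either $x^{k+1}=0$ or $\|x^{k+1}\|_\infty\le\|x^k\|_\infty-c/2$. So $x^k=0$ infinitely often.

At these indices $E_k=\alpha_k^2\|[-q]_+\|^2$. The corresponding steps decrease strictly within $\{\beta\gamma^m\}$, so $E_k\to0$. Since $x^k\ne0$ implies $E_k\ge\underline\lambda(\underline\lambda/2)^{1/3}$ for $k\geq1$, we get $x^k=0$ for all large $k$. As $[-q]_+\ne0$, also $\alpha_k\to0$. □

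This does not conflict with the experiments in [15], which stop at a positive tolerance.

The new algorithm works in stages $j=1,2,\dots$. Let $i(m)\in\{1,\dots,n\}$ be congruent to $m$ modulo $n$. With $m$ ranging over the positive integers, put

$$\lambda_j=\tau^{j-1}\lambda_1,\qquad
\omega^j=\begin{cases}e+m^{-2}e_{i(m)},&j=2^m,\\ e,&\text{otherwise,}\end{cases}\qquad
\varepsilon_j=\begin{cases}\min(\delta_j,m^{-3}),&j\in\{2^m,2^m+1\},\\ \delta_j,&\text{otherwise,}\end{cases}$$

where $\delta_j$ is updated below. Write $\varphi_j=\varphi_{\omega^j}$ and $f_j=2\alpha\Psi+\lambda_j\varphi_j$.

---

**Staged HTP Algorithm**

**Input:** model (Q) or (R), $x^0\ge0$, $\lambda_1>0$, $\alpha\in(0,1/L)$, $\tau\in(0,1/4)$.

**Step 0.** Set $k=0$, $j=1$, $\delta_1=1$.

**Step 1.** Repeat
$$z^k=[x^k-\alpha G(x^k)]_+,\qquad x^{k+1}=H_{\lambda_j\omega^j}(z^k),\qquad k:=k+1$$
until $\|x^k-x^{k-1}\|\le\varepsilon_j\lambda_j$. Put $u^j=x^k$ and $k_j=k$.

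**Step 2** (model (R) only). Let $J=\{i:F_i(u^j)\le2\sigma u_i^j\}$ and $T=J\cap\operatorname{supp}u^j$, and compute
$$\rho=\rho(J,T):=\min_y\tfrac12\|M_{JT}\,y+q_J\|^2 .$$
If $0<2\alpha\rho\le f_j(u^j)$, *restart*: choose new $x^0,\sigma,\lambda_1$ with $f_1(x^0)<2\alpha\rho$ as in Lemma 4.2, and go to Step 0.

**Step 3.** Set $\delta_{j+1}=\delta_j/2$ if $k_j>j\delta_j^{-3}$, and $\delta_{j+1}=\delta_j$ otherwise. Set $j:=j+1$ and go to Step 1.

---

In model (Q), Step 1 uses the same two operations as [15]. The occasional weights rule out limits that are stationary for (1.2) without being local minimizers. They are a deterministic counterpart of the perturbations used to escape saddle points, as in [12]. A stage tolerance proportional to $\lambda_j$ is also used in [17].

**Lemma 4.2** *Every stage and every restart takes finitely many steps, and there are finitely many restarts.*

*Proof* Each $f_j$ is bounded below on $\mathbb R^n_+$, so Step 1 ends by Lemma 3.2(a). On $\mathbb R^n_+$ we have $\lambda_{j+1}\varphi_{j+1}\le2\tau\lambda_j\varphi_j$. Therefore

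$$f_{j+1}(u^{j+1})\le f_{j+1}(u^j)\le f_j(u^j)-(1-2\tau)\lambda_j\varphi_j(u^j).\tag{4.2}$$

To restart, apply gradient projection with step $\alpha$ to the convex function $\Psi_0(x)=\frac12\|[-F(x)]_+\|^2$ on $\mathbb R^n_+$. Its gradient is $L$-Lipschitz and its minimum $0$ is attained, so the values tend to $0$ [2, Theorem 3.1]. Stop at a point $x^0$ with $\Psi_0(x^0)<\rho$. Since $\Psi_\sigma(x^0)\to\Psi_0(x^0)$ as $\sigma\to0$, halving $\sigma$ and $\lambda_1$ finitely often gives $f_1(x^0)<2\alpha\rho$.

By (4.2), the values of $\rho$ that cause restarts decrease strictly. There are only finitely many numbers $\rho(J,T)$. □

From now on all sequences refer to the run after the last restart, and $j(k)$ denotes the stage in which $x^{k+1}$ is computed.

**Theorem 4.3** *Let $\mathrm{SOL}(q,M)\neq\emptyset$ and $q\ngeq0$, and let $\{(x^k,z^k)\}$ be generated by the staged HTP algorithm in model (Q) or (R). Then:*

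(i) *The sequence $\{f_{j(k)}(x^k)\}$ is nonincreasing and convergent.*

(ii) *Both $\{x^k\}$ and $\{z^k\}$ converge to the same stationary point $x^*$.*

(iii) *The limit $x^*$ solves the LCP in each of the following cases:*

- (a) *model (Q);*
- (b) *model (R) with $M$ row sufficient;*
- (c) *model (R) with $M$ arbitrary, if the input satisfies $f_1(x^0)<2\alpha c_0$, where $c_0>0$ depends only on $q$, $M$ and $\sigma$.*

(iv) *If $x^*$ solves the LCP, then there is $c>0$ such that*
$$\varphi(y)\ge\varphi(x^*)+c\|y-x^*\|\quad\text{for all }y\in\mathrm{SOL}(q,M)\text{ near }x^*.$$
*Moreover, $x^*$ is a vertex of $\{x\ge0:F(x)\ge0\}$ and $\|x^*\|_0\le\operatorname{rank}M$.*

(v) *If $x^*$ solves the LCP, then $\operatorname{supp}x^k=\operatorname{supp}x^*$ for all large $k$, and $\|x^k-x^*\|+\|z^k-x^*\|=O(\theta^k)$ for some $\theta\in(0,1)$. In model (Q), the principal submatrix of $M$ indexed by $\operatorname{supp}x^*$ is nonsingular.*

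*Proof* Put $\Delta_k=x^{k+1}-x^k$. Let $N_j$ be the number of steps in stage $j$, and let $D_j$ be the sum of $\|\Delta_k\|^2$ over that stage. Let $P_j$ be the polyhedron (2.3) of the type of $u^j$. Constants may depend on the run, but not on $j$, $k$ or $m$.

**(i)** This follows from Lemma 3.2(a), inequality (4.2) and the lower bound on $\Psi$.

**(ii)** *Step 1: a summability estimate.* Following Luo and Tseng [14], we combine an error bound with the finiteness of the set of stationary values.

There are finitely many types, so for large $j$ the type of $u^j$ occurs infinitely often. Lemmas 3.2(d) and 2.1 give $P_j\ne\emptyset$ and $\operatorname{dist}(u^j,P_j)=O(\lambda_j^{2/3})$. Also $G_i(u^j)=O(\lambda_j^{2/3})$ for $i\in\operatorname{supp}u^j$. By (2.4), $\Psi(u^j)$ is within $O(\lambda_j^{4/3})$ of the value of $\Psi$ on $P_j$.

By (4.2), $\lambda_j\varphi_j(u^j)\to0$, so $\Psi(u^j)$ converges to some $\Psi^*$. Since there are finitely many stationary values, for large $j$ we have

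$$\Psi\equiv\Psi^*\ \text{ on }P_j,\qquad\Psi(u^j)-\Psi^*=O(\lambda_j^{4/3}).\tag{4.3}$$

Summing Lemma 3.2(a) over stage $j$ gives

$$(1-\alpha L)D_j\le f_j(u^{j-1})-f_j(u^j).\tag{4.4}$$

Dividing by $\lambda_j$ and using (4.3), we obtain

$$0\le(1-\alpha L)D_j/\lambda_j\le\varphi_j(u^{j-1})-\varphi_j(u^j)+O(\lambda_j^{1/3}).\tag{4.5}$$

The numbers $\eta_j=\|\omega^j-e\|_\infty$ are summable, and (4.5) gives $\varphi(u^j)\le(1+\eta_j)\varphi(u^{j-1})+O(\lambda_j^{1/3})$. So $\{u^j\}$ is bounded. Replacing $\varphi_j$ by $\varphi$ in (4.5) now costs only $O(\eta_j)$. Telescoping yields

$$\sum_k\|\Delta_k\|^2/\lambda_{j(k)}<\infty.\tag{4.6}$$

In particular $\Delta_k\to0$.

*Step 2: slow points.* Call $\bar x$ a *slow point of type $(S,C)$* if it is the limit of a subsequence of iterates $x^{k+1}$ of that type along which $\|\Delta_k\|/\lambda_{j(k)}\to0$. We claim that such a point is the unique maximizer of $\varphi$ on $P(S,C)$.

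Lemma 3.2(d) gives $\bar x\in P(S,C)$. Let $y\in P(S,C)$ with $d=y-\bar x\ne0$. Along the subsequence, $\langle G(x^{k+1}),d\rangle=0$ by (2.4). Lemma 3.2(c) therefore gives

$$\langle\nabla_S\varphi_{j(k)}(x^{k+1}),d_S\rangle\to0 .$$

If $d_i<0$, then $\bar x_i+d_i/2>0$, so $x^{k+1}+d/2\ge0$ for large $k$. By concavity,

$$\varphi_{j(k)}(x^{k+1}+d/2)\le\varphi_{j(k)}(x^{k+1})+o(1).$$

Since $\omega^j\to e$, we get $\varphi((\bar x+y)/2)\le\varphi(\bar x)$. Strict concavity gives $\varphi(y)<\varphi(\bar x)$, as claimed. In particular there are finitely many slow points.

*Step 3: convergence.* The sequence $\{u^{2^m}\}$ is bounded and $\varepsilon_{2^m}\to0$, so a slow point $x^*$ exists. Suppose that $x^k\not\to x^*$. Choose $R>0$ such that $\limsup\|x^k-x^*\|>2R$ and the compact set $A=\{x:R\le\|x-x^*\|\le2R\}$ contains no slow point.

There is then $c>0$ with $\|\Delta_k\|\ge c\lambda_{j(k)}$ for all large $k$ such that $x^{k+1}\in A$. By (4.6),

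$$\sum_{k:\,x^{k+1}\in A}\|\Delta_k\|<\infty.$$

However, the sequence crosses $A$ infinitely often. Since $\Delta_k\to0$, each late crossing adds at least $R/2$ to this sum, a contradiction. Thus $x^k\to x^*$.

Lemma 3.2(b) gives $z^k\to x^*$, so $x^*$ is stationary. Passing to the limit in Lemma 3.2(d) along each recurring type, we also find

$$x^*\in P_j\quad\text{for all large }j.\tag{4.7}$$

**(iii)** In case (a), $G=F$, so stationary points are solutions.

In case (c), take $c_0>0$ smaller than every positive stationary value of $\Psi$ and every positive $\rho(J,T)$. Then no restart occurs and $\Psi(x^*)<c_0$. Hence $\Psi(x^*)=0$.

In case (b), let $r$ and $a$ be as in (2.2) at $x^*$, and let $J,T$ be the sets of Step 2 of the algorithm for a large $j$. By Lemma 2.3, $\Psi(x^*)=\frac12\|r\|^2$, and the following hold:

- If $a_i>0$, then $F_i(x^*)>0=x_i^*$, so $i\notin J$.
- If $x_i^*>0$ or $r_i\ne0$, then $F_i(x^*)<2\sigma x_i^*$, so $i\in J$.

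Thus $\operatorname{supp}x^*\subseteq T$, the vector $r$ vanishes outside $J$, and $r_J=M_{JT}x_T^*+q_J$. For $i\in T$ we have $a_i=0$, and $G_i(x^*)=0$ by (4.7). So (2.2) gives $(M_{JT})^Tr_J=0$.

These are the normal equations of the least squares problem defining $\rho(J,T)$. Hence $\rho(J,T)=\Psi(x^*)$. Since $f_j(u^j)$ decreases to $2\alpha\Psi(x^*)$, a positive value of $\Psi(x^*)$ would cause another restart. Therefore $\Psi(x^*)=0$.

**(iv)** Let $x^*\in\mathrm{SOL}(q,M)$, and put

$$S=\operatorname{supp}x^*,\qquad Z=\{i:x_i^*=F_i(x^*)=0\},\qquad\varphi^S(x)=\sum_{i\in S}\sqrt{x_i},\qquad g=\nabla\varphi^S(x^*).$$

Near $x^*$, the function $\varphi^S$ is smooth and strongly concave in $x_S$. Also $g_i>0$ for $i\in S$.

*Step 1: entries outside $S$.* For large $j$ we have $S\subseteq\operatorname{supp}u^j$. Let

$$I_j=\operatorname{supp}u^j\setminus S,\qquad b_j=\sum_{i\in I_j}\sqrt{u_i^j}.$$

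Then $b_j\to0$, and Lemma 3.2(b) shows that

$$b_j=0\quad\text{or}\quad b_j\ge(\lambda_j/2)^{1/3}.\tag{4.8}$$

Add the equations $y_i=0$, $i\in I_j$, to the system defining $P_j$. Only finitely many systems arise, and $x^*$ solves each by (4.7). Lemma 2.1 gives $y^j\in P_j$, supported in $S$, with $\|u^j-y^j\|=O(\lambda_j^{2/3}+b_j^2)$. By (2.4) and Lemma 3.2(c),

$$2\alpha(\Psi(u^j)-\Psi^*)=\alpha\langle G(u^j),u^j-y^j\rangle=-\frac{\lambda_j}4\sum_{i\in I_j}\omega_i^j\sqrt{u_i^j}+O(\lambda_j\|u^j-y^j\|).$$

Consequently

$$2\alpha(\Psi(u^j)-\Psi^*)/\lambda_j=-\big(\tfrac14+o(1)\big)b_j+O(\lambda_j^{2/3}).\tag{4.9}$$

Comparison with (4.3) gives

$$b_j=O(\lambda_j^{1/3}),\qquad\|u^j-y^j\|=O(\lambda_j^{2/3}).\tag{4.10}$$

Put $d^j=y^j-x^*$. Then $d^j\to0$, and $\langle G(u^j),d^j\rangle=0$ by (2.4).

*Step 2: the weighted stages.* Let $j=2^m$ with $m$ large. Every positive power of $\lambda_j$ is $o(m^{-6})$. The type of $u^j$ recurs among the weighted stages, so $x^*$ is a slow point of that type and maximizes $\varphi$ on $P_j$. Hence $\langle g,d^j\rangle\le0$. Strong concavity and (4.10) give, for some $c>0$,

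$$\varphi(u^j)\le\varphi(x^*)-c\|d^j\|^2+O(m^{-6}).$$

Stage $j+1$ is unweighted and has $\varepsilon_{j+1}\le m^{-3}$. By Lemma 3.2(c),

$$|\langle\nabla\varphi^S(u^{j+1}),d^{j+1}\rangle|\le4m^{-3}\|d^{j+1}\|.$$

Since $u^{j+1}-d^{j+1}=x^*+O(\lambda_j^{2/3})$, strong concavity gives

$$\varphi(x^*)\le\varphi^S(u^{j+1})+4m^{-3}\|d^{j+1}\|-c\|d^{j+1}\|^2+O(m^{-6})\le\varphi(u^{j+1})+O(m^{-6}).$$

Finally, (4.5) for stage $j+1$ gives $\varphi(u^{j+1})\le\varphi(u^j)+O(m^{-6})$. Chaining these three bounds yields $\|d^j\|^2=O(m^{-6})$, so $u^j=x^*+O(m^{-3})$.

This error is of smaller order than the change $m^{-2}$ in the weights. For any fixed $d$ supported in $S$, Lemma 3.2(c) now gives

$$-\frac{2\alpha}{\lambda_j}\langle G(u^j),d\rangle=\langle g,d\rangle+m^{-2}g_{i(m)}d_{i(m)}+O(m^{-3}),\qquad j=2^m.$$

We deduce that, for every nonzero $d$ supported in $S$,

$$\langle G(u^j),d\rangle\le0\ \text{ for all large }j\quad\Longrightarrow\quad\langle g,d\rangle>0.\tag{4.11}$$

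Indeed, letting $m\to\infty$ gives $\langle g,d\rangle\ge0$. Suppose equality holds. Multiplying by $m^2$ and letting $m\to\infty$ in each residue class gives $d_i\ge0$ for all $i\in S$. But then $\langle g,d\rangle>0$, a contradiction.

*Step 3: feasible directions.* Define the polyhedral cone

$$K=\{d:\ d_i=0\ (i\notin S),\ \ (Md)_S=0,\ \ (Md)_Z\ge0\}.$$

We show that every $d\in K$ satisfies the hypothesis of (4.11).

In model (R) we have $\Psi(u^j)\ge0=\Psi^*$. So (4.9) gives $b_j=O(\lambda_j^{2/3})$, and (4.8) gives $\operatorname{supp}u^j=S$ for large $j$. For $x$ near $x^*$ with support $S$,

$$\Psi(x)=\tfrac12\|F_S(x)\|^2+\tfrac12\|[-F_Z(x)]_+\|^2.\tag{4.12}$$

This expression does not increase along $d\in K$, so $\langle G(u^j),d\rangle\le0$.

In model (Q) we have $I_j\subseteq Z$ by (4.7). For $d\in K$, symmetry gives

$$\langle G(u^j),d\rangle=\langle u^j-x^*,Md\rangle=\sum_{i\in I_j}u_i^j(Md)_i .$$

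The left side is $O(\lambda_j)$ by Lemma 3.2(c). Each term on the right is either zero or at least a fixed positive multiple of $\lambda_j^{2/3}$. Hence both sides vanish for large $j$. Applying (4.11) to $d$ and $-d$ shows that in fact $K=\{0\}$ in this model.

In both models, therefore, $\langle g,d\rangle>0$ on $K\setminus\{0\}$. By compactness of the unit sphere there are $c_1,c_2>0$ with

$$\langle g,w\rangle\ge c_1\|w\|-c_2\operatorname{dist}(w,K)\quad\text{for all }w\in\mathbb R^n.\tag{4.13}$$

*Step 4: local minimality and the rank bound.* Let $y\in\mathrm{SOL}(q,M)$ be near $x^*$, and put $w=y-x^*$ and $s=\sum_{i\notin S}y_i$. Since $y_S>0$, we have $(Mw)_S=0$. Also $(Mw)_Z\ge0$. So $\operatorname{dist}(w,K)=O(s)$ by Lemma 2.1. By (4.13), for $y$ close enough to $x^*$,

$$\varphi(y)-\varphi(x^*)\ge\sqrt s+c_1\|w\|-O(s)-O(\|w\|^2)\ge\tfrac12c_1\|w\|.$$

The cone $K$ contains no line, so $M_{S\cup Z,\,S}$ has linearly independent columns. Hence $|S|\le\operatorname{rank}M$. Moreover, the constraints active at $x^*$ determine it uniquely, so it is a vertex.

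**(v)** *Step 1: supports at the ends of stages.* We already know that $\operatorname{supp}u^j=S$ for large $j$ in model (R). In model (Q), $y^j\in P_j$ implies $d^j\in K=\{0\}$, so $u^j=x^*+O(\lambda_j^{2/3})$. Subtract $f_{j+1}(x^*)$ from both sides of $f_{j+1}(u^{j+1})\le f_{j+1}(u^j)$ and divide by $\lambda_{j+1}$. By (4.9),

$$\Big(\frac34+o(1)\Big)b_{j+1}\le\Big(1-\frac1{4\tau}+o(1)\Big)b_j+O(\lambda_j^{2/3}).$$

Since $\tau<1/4$, we get $b_j=O(\lambda_j^{2/3})$. Again (4.8) gives $\operatorname{supp}u^j=S$ for large $j$.

Still in model (Q), let $d$ be supported in $S$ with $(Md)_S=0$. Then $\langle G(u^j),d\rangle=\langle u^j-x^*,Md\rangle=0$ for large $j$. Applying (4.11) to $\pm d$ gives $d=0$. So $M_{SS}$ is nonsingular.

*Step 2: $\delta_j$ is eventually constant.* Suppose instead that $\delta_j\to0$. We claim that $w^j=u^j-x^*$ is $O(\lambda_j)$.

In model (Q) this follows from $M_{SS}w_S^j=F_S(u^j)=O(\lambda_j)$.

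In model (R), Lemma 2.1 and (4.12) give $\operatorname{dist}(w^j,K)=O(\sqrt{\Psi(u^j)})$. Since $\varepsilon_j\to0$, identity (2.4) and Lemma 3.2(c) give

$$2\alpha\Psi(u^j)=\alpha\langle G(u^j),w^j\rangle=-\tfrac12\lambda_j\big(\langle g,w^j\rangle+o(\|w^j\|)\big).$$

By (4.13), for large $j$,

$$2\alpha\Psi(u^j)+\tfrac14c_1\lambda_j\|w^j\|=O\big(\lambda_j\sqrt{\Psi(u^j)}\big).$$

This gives first $\Psi(u^j)=O(\lambda_j^2)$ and then the claim.

In both models, (2.4) now gives $\Psi(u^j)-\Psi^*=O(\lambda_j^2)$, and (4.4) gives $D_j=O(\lambda_j^2)$. Every step of stage $j$ except the last is longer than $\varepsilon_j\lambda_j$, so $N_j=O(\varepsilon_j^{-2})$. As $\delta_j$ is nonincreasing,

$$k_j=O\Big(j\delta_j^{-2}+\sum_{m\le\log_2j}m^6\Big)=O(j\delta_j^{-2}).$$

Thus $k_j\le j\delta_j^{-3}$ for all large $j$, and the algorithm stops halving $\delta_j$. This contradicts $\delta_j\to0$. Hence $\delta_j$ is eventually constant, and the update rule implies $k_j=O(j)$.

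*Step 3: all iterates.* Since $b_j=0$ for large $j$, (4.9) gives $\Psi(u^j)-\Psi^*=O(\lambda_j^{5/3})$. Also $\|u^j-u^{j-1}\|\le\sqrt{N_jD_j}$ and $N_j=O(j)$. Both points have support $S$, so (4.4) gives

$$D_j=O\big(\lambda_j^{5/3}+\lambda_j\sqrt{jD_j}\big),\qquad\text{whence}\qquad D_j=O(\lambda_j^{5/3}).$$

By Lemma 3.2(b), a change of support in a late stage $j$ would require $D_j\ge(\lambda_j/2)^{4/3}$. So $\operatorname{supp}x^k=S$ for all large $k$. Finally,

$$\|x^k-x^*\|\le\sum_{l\ge j(k)}\sqrt{N_lD_l}=O\big(\lambda_{j(k)}^{2/3}\big).$$

Since $k<k_{j(k)}=O(j(k))$, the right side is $O(\theta^k)$ for some $\theta<1$. The bound $\|z^k-x^*\|\le2\|x^k-x^*\|$ completes the proof. □

*Remark 4.1* The lower bound in model (Q) is necessary for convergence to a solution from every starting point. If it fails, the criterion in Section 2 gives $d\ge0$ such that $\Psi(td)\to-\infty$ at least linearly in $t$. Then $f_1(td)\to-\infty$. For large $t$, the value $f_1(td)/(2\alpha)$ lies below all of the finitely many stationary values. By descent, the iterates started at $td$ cannot converge to a solution.

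*Remark 4.2* Part (iv) asserts local optimality for (1.2). In general we do not claim that $x^*$ solves the NP-hard problem (1.1). The rate in (v) is asymptotic, and no polynomial bound on the number of iterations or restarts is claimed.

## 5 Examples

The following are consequences of Theorem 4.3. No numerical experiments are reported.

### 5.1 LCPs with Z-matrices

**Corollary 5.1** *Let $M$ be a positive semidefinite Z-matrix and let the LCP be solvable. From every starting point, the limit $x^*$ is the unique global minimizer of (1.2), and it solves (1.1).*

*Proof* The limit is a solution by Theorem 4.3(iii). For such matrices the solution set is convex and has a componentwise least element $\underline x$ [5]. If $x^*\ne\underline x$, then $\varphi$ decreases strictly along the segment from $x^*$ to $\underline x$, contrary to (iv). The least element clearly has the stated properties. □

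The test problem of [15, Section 5.1] has $M=I-ee^T/n$ and $q=e/n-e_1$. In model (Q), with any $\alpha\in(0,1)$ and the value $\tau=1/7$ used there, the iterates converge R-linearly to $e_1$ from every $x^0\ge0$.

### 5.2 LCPs with positive semidefinite matrices

**Corollary 5.2** *Let $M$ be symmetric positive semidefinite and let the LCP be solvable. Then model (Q) applies. From every starting point, its limit $x^*$ is the only solution supported in $S=\operatorname{supp}x^*$, and $x_S^*=-M_{SS}^{-1}q_S$.*

*Proof* Any solution minimizes the convex quadratic $\Psi$ on $\mathbb R^n_+$, so model (Q) applies. By (v), $M_{SS}$ is positive definite. Hence $\Psi$ has only one minimizer among the nonnegative vectors supported in $S$. The formula follows from $F_S(x^*)=0$. □

So once the support has settled, one linear system gives the exact solution.

The weights cannot be omitted. Take $M=ee^T$ and $q=-e$ with $n\ge2$. The solution set is the unit simplex, on which the $\ell_1$ norm is constant. Starting from $e$, as in [15], unweighted thresholding keeps all iterates proportional to $e$, whatever the steps and parameters. The only solution it can approach is $e/n$, which has full support and *maximizes* $\varphi$ on the simplex. The staged algorithm converges to a unit vector from every starting point, because $\operatorname{rank}M=1$.

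## 6 Conclusions

The step size hypothesis in the convergence theorem of [15] cannot be met. With a constant step, geometric continuation and small deterministic changes of the weights, half thresholding projection converges for every solvable LCP. When the limit is a solution, it is a strict local minimizer of the $\ell_{1/2}$ model with at most $\operatorname{rank}M$ nonzero entries, and it is reached R-linearly with finite support identification. This holds from every starting point for row sufficient matrices and for symmetric problems whose quadratic is bounded below on the orthant. Explicit bounds on the identification time remain open.
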